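# IMPROVED ADDITIVE BOUNDS ON THE NUMBER OF JOBS SCHEDULED IN THE GENERALIZED ASSIGNMENT PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let OPT be the largest number of jobs that can be scheduled in a generalized assignment problem with $m$ machines. Rounding the linear relaxation falls short of OPT by at most $m-1$ jobs. We give a randomized polynomial time heuristic with expected shortfall at most $m-cm^2/(\mathrm{OPT}+m)$. For each fixed $k$ and all $m\ge Ck$, a second such heuristic has expected shortfall at most $m-k$, whatever the number of jobs. Here $c$ and $C$ are positive absolute constants, $m$ is part of the input, capacities are respected exactly, and costs are ignored. For every $\varepsilon>0$, guaranteeing shortfall $(1-\varepsilon)m$ on all instances is NP-hard.

## 1 Introduction

In the generalized assignment problem, $n$ jobs compete for $m$ machines of limited capacity, and the size of a job depends on its machine. Even deciding whether all the jobs fit is NP-complete. One measure of a heuristic is therefore its *shortfall*: the maximum number OPT of jobs that can be scheduled, minus the number it schedules.

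Benders and van Nunen [3] and Lenstra, Shmoys and Tardos [9] showed that a basic solution of the linear relaxation splits at most $m$ jobs. Trick ([12], Theorem 4) obtained shortfall at most $m-1$ when the relaxation is feasible. We know of no better polynomial time additive bound for general instances. Later work has concentrated on ratios. The rounding of Shmoys and Tardos [11] gives $1/2$ (Chekuri and Khanna [4]). Nutov, Beniaminy and Yuster [10] and Fleischer, Goemans, Mirrokni and Sviridenko [8] reach $1-1/e$, and Feige and Vondrák [6] slightly exceed it. These results bound the shortfall by about $\mathrm{OPT}/e$, which is useful for small OPT but exceeds $m$ once $\mathrm{OPT}\ge 3m$.

In this paper, we improve the bound $m-1$ in two ways, using randomized polynomial time heuristics and no feasibility assumption. Theorem 1 gives expected shortfall at most $m-cm^2/(\mathrm{OPT}+m)$. This saves a constant fraction of $m$ whenever the average number of jobs per machine is bounded, and an unbounded number of jobs whenever $n=o(m^2)$. Theorem 2 gives $m-k$ for any fixed $k$, any $n$, and $m\ge Ck$. Theorem 3 shows that saving a fixed fraction of $m$ on all instances is NP-hard. Like Trick's theorem, these results count jobs and say nothing about cost.

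The main idea is that a machine on which rounding loses almost a whole job usually has room left over. It can use this room to relieve other machines.

## 2 Formulation and Rounding

Machine $i$ has capacity $b_i$, and job $j$ has size $a_{ij}$ on it. A job of size zero on some machine can be placed there and forgotten, so we assume $a_{ij}>0$. A *fractional assignment* is a matrix $x\ge0$ with $\sum_i x_{ij}\le1$ for every job. It is *complete* if all these sums equal 1, and *feasible* if every row $x_i$ has *load* $a_ix_i=\sum_j a_{ij}x_{ij}\le b_i$. The linear relaxation, LGAP, asks for a complete feasible fractional assignment. The *mass* $|y|$ of a vector or matrix is the sum of its entries.

A *slot* of size $s$ can hold mass at most 1, made up of jobs of size at most $s$. The *loss* $\ell_i(y)$ of a vector $y\ge0$ is the least mass that must be deleted so that the rest fits in slots of total size at most $b_i$. Clearly
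$$\ell_i(y)\le\ell_i(y+y')\le\ell_i(y)+|y'| \qquad (y'\ge0).$$
Every bound on a loss in this paper comes with explicit slots. The next lemma, and the way we build slots, are due to Shmoys and Tardos [11].

**Lemma 1** *Given a fractional assignment $y$ and its slots, a schedule of at least $|y|-\sum_i\ell_i(y_i)$ jobs can be found in polynomial time.*

PROOF: The undeleted mass is a fractional matching between jobs and slots. A maximum matching is at least as large, and it respects all capacities. □

Fix a machine, omit its index, and let $y\ge0$. For $s\ge0$, let $N(s)$ be the mass of jobs larger than $s$, and let $f(s)$ be the fractional part of $N(s)$. Then $ay=\int_0^\infty N$. Define
$$M=\int_0^\infty\min(1,N),\qquad \Delta=\int_0^\infty f(1-f),\qquad H=\text{the measure of }\{s:f(s)>1/2\}.$$
The *top unit* $\hat y$ is the part of $y$ of mass $\min(1,|y|)$ on the largest jobs. Its load is $M$.

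The definitions give $H\le2M$, $ay\le\max(1,|y|)M$, and $N(M)<1$. Adding jobs of size at most $M$ can at most double $M$. We also have
$$\sum_j y_j(a_j-M)^+\le\Delta. \tag{1}$$
Indeed, the left side is $I=\int_M^\infty N=\int_0^M(1-N)^+$. The ranges $s\ge M$ and $s<M$ contribute at least $(1-N(M))I$ and $N(M)I$ to $\Delta$.

**Lemma 2** *Suppose $ay\le b$.*

*(a) $\ell(y)<1$.*

*(b) If $0\le g\le1/2$ and $2gH\le b-ay+\Delta$, then $\ell(y)\le1-g$.*

*(c) For $0<\tau<1$, deleting mass at most $1+\tau$ gives slots that leave at least $M-\Delta/\tau$ of the capacity unused.*

*(d) All of $y$ fits in slots of total size at most $ay+\max\{a_j:y_j>0\}$.*

PROOF: Sort the jobs by decreasing size, delete the first $\theta$ units of mass, and cut the rest into consecutive slots of mass 1, the last possibly less. Their total size is $\int\lceil N-\theta\rceil^+$. For $\theta<1$, the integrand is $\lfloor N\rfloor+1$ where $f>\theta$, and $\lfloor N\rfloor$ elsewhere. Taking $\theta=\max f$ proves (a), and $\theta=0$ proves (d).

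For (b), assume $g>0$ and take $\theta=1-g$. The total size is $ay+I_1-I_2$, where $I_1=\int_{f>\theta}(1-f)\le gH$ and $I_2=\int_{f\le\theta}f$. Since $\Delta\le I_1+I_2$, this is at most $ay+2gH-\Delta\le b$.

For (c), take $\theta=1+\tau$. The integrand is at most $N-\min(1,N)+f(1-f)/\tau$. □

Part (a), applied to a feasible fractional assignment of maximum mass, recovers the shortfall $m-1$. Part (b) gives, for $W\ge0$ and $\Lambda>0$,
$$ay\le b-W,\quad M(y)\le2\Lambda\quad\Longrightarrow\quad\ell(y)\le1-\tfrac18\min(1,W/\Lambda). \tag{2}$$

We complete a feasible fractional assignment of mass $z$ by adding a machine 0, with unit sizes and capacity $n-z$, that holds the unassigned mass. For a fractional assignment $y$ of this enlarged instance, define
$$\operatorname{gain}(y)=\sum_{i=0}^m\bigl(1-\ell_i(y_i)\bigr)-(n-|y|).$$
By Lemma 1, the number of jobs we can then schedule on the original machines is at least
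$$z-m-1+\operatorname{gain}(y). \tag{3}$$

## 3 Improving a Fractional Solution

In this section $x$ is complete and feasible, and $M_i=M(x_i)$. Machines with $x_i=0$ take no part in any transfer and are omitted from the sums below.

Our first tool turns unused room into gain. Let $P$ be a set of machines, let $B\ge2$ be an integer, let $\pi=1/B$, and let $0<v\le1$. Suppose each $i\in P$ has a vector $t_i$ of extra work and a scale $\Lambda_i>0$, with
$$t_{ij}=\alpha_{ij}(1-x_{ij}),\qquad 0\le\alpha_{ij}\le\min(1,Bx_{ij}),\qquad a_it_i\ge v\Lambda_i. \tag{4}$$
Let $A$ contain each machine of $P$ independently with probability $\pi$. Let $x'$ be a feasible fractional assignment, possibly random and dependent on $A$, such that
$$x'_h\ge x_h/2\quad\text{and}\quad M(x'_h)\le2M_h\qquad(h\notin A), \tag{5}$$
$$\ell_i(x'_i-y)\le1-\tfrac18\min(1,a_iy/\Lambda_i)\qquad(i\in P\setminus A,\ \ 0\le y\le\min(t_i,x'_i)). \tag{6}$$
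When $\Lambda_i=M_i$, condition (6) follows from (2) and (5). The price of making room is
$$\Phi=\mathbb E\Bigl[n-|x'|+\sum_{i\in A}\bigl(\ell_i(x'_i+t_i)-1\bigr)\Bigr].$$

**Lemma 3** *Under (4)–(6), we can construct two random fractional assignments, one of which has expected gain at least $c_0\pi v|P|-\Phi$, where $c_0=2^{-22}$.*

PROOF: Scale each $t_i$ down so that $a_it_i=v\Lambda_i$. This does not increase $\Phi$. For $h\ne i$, put
$$p_{ihj}=\alpha_{ij}x_{hj},\qquad w_{ih}=\sum_j a_{hj}p_{ihj}/M_h,\qquad v_{ih}=\sum_j a_{ij}p_{ihj}/\Lambda_i.$$
Then $\sum_h p_{ihj}=t_{ij}$ and $\sum_h v_{ih}=v$.

We use linear grouping, as in [7]. For each $h$, list the machines $i\in P\setminus\{h\}$ with $w_{ih}>0$ by decreasing $w_{ih}$. Cut the list into blocks of $B$ machines, the last possibly shorter. Let
$$\Psi=\pi\sum_h\ \sum_{i\text{ in the first block of }h}\min(1,w_{ih}).$$

*First assignment.* Make each machine outside $A$ a *giver* or a *holder* by an independent fair coin. Starting from $x'$, each $i\in A$ takes mass $p_{ihj}/(4D_{ij})$ of job $j$ from each holder $h$, where
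$$D_{ij}=1+\sum_{i'\in A\setminus\{i\}}\alpha_{i'j}.$$
Machine $i$ receives at most $t_i$. Since $D_{ij}\ge\sum_{i'\in A}\alpha_{i'j}$, holder $h$ loses at most $x_h/4$. Write $r_{ih}w_{ih}M_h$ for the load that $i$ removes from $h$, so that $r_{ih}\le1/4$.

Say that $i$ *leads* at $h$ if $h$ is a holder and $i$ is the only member of its block in $A$. This has probability at least $\pi(1-\pi)^{B+1}/4\ge\pi/32$, even if we also require a specified machine of the next block to be a giver. Conditional on either event, $\mathbb ED_{ij}\le1+\sum_{i'}\pi\alpha_{i'j}\le2$, so Jensen's inequality gives $\mathbb Er_{ih}\ge1/8$. For either event $\mathcal E$, therefore,
$$\mathbb E[r_{ih}\mathbf 1_{\mathcal E}]\ge\pi/256. \tag{7}$$

By (2), a holder $h$ with a leader $i$ in its first block has loss at most $1-r_{ih}\min(1,w_{ih})/8$. Every other machine outside $A$ has loss at most 1. The expected gain is thus at least $\Psi/2048-\Phi$.

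*Second assignment.* Continue from the first with two more kinds of transfer.

(i) If $i$ leads at $h$, each giver $i'$ in the next block passes mass $\pi r_{ih}p_{i'hj}$ of each job $j$ to $h$. The ordering ensures that this adds no more load than $i$ removed.

(ii) Each giver $i'$ in the first block of a holder $h$, with $w_{i'h}\le1$, passes mass $\pi p_{i'hj}/4$ to $h$. This adds load $e_hM_h$, where $e_h\le1/4$ and $\sum_he_h\le\Psi/4$. Machine $h$ stays feasible by discarding $e_h\hat x_h$, which it still has by (5).

A giver $i'$ passes at most $\pi t_{i'}/4\le x_{i'}/4$ in all. By (6), its loss is at most 1 minus the load it passes divided by $8\Lambda_{i'}$. In expectation, the pair $(i',h)$ contributes at least $\pi v_{i'h}/2048$ to this saving. For (i), sum (7) over the $B$ possible leaders. For (ii), both machines have the required roles with probability at least $1/16$.

The only pairs not covered are those in a first block with $w_{i'h}>1$. For them, $\sum\pi v_{i'h}\le\Psi$. The expected gain is therefore at least
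$$\frac{\pi v|P|-\Psi}{2048}-\frac{\Psi}{4}-\Phi.$$

Use the first assignment if $\Psi\ge\pi v|P|/2048$, and the second otherwise. □

A machine may have to get rid of small jobs before it has useful room. Define
$$Z_i=\{j:a_{ij}\le M_i/4\},\qquad V_i=\sum_{j\in Z_i}a_{ij}x_{ij}(1-x_{ij}).$$
The next lemma clears prescribed small jobs from a random set of machines. Its rule for resolving overloads adapts the size-based alteration of Bansal, Korula, Nagarajan and Srinivasan [1].

**Lemma 4** *Let $\lambda,\pi\le1/8$, and suppose $|x_i|\le d$ and $V_i\le\lambda M_i$ for all $i\in P$. Independently for each $i\in P$, put $i$ in $A$ with probability $\pi$ and choose a set $R_i\subseteq Z_i$. Suppose $R_i$ is empty unless $i\in A$, and $\Pr[j\in R_i]\le(1-x_{ij})/32$. Then, for some number $\Theta\ge0$, we can construct:*

*(a) a fractional assignment of gain at least $\Theta/8-\lambda|P|$;*

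*(b) a feasible $x'$ satisfying (5) and a set $A'\subseteq A$, such that $x'_i\le x_i$ and $x'_i$ vanishes on $R_i$ for all $i\in A\setminus A'$, and*
$$\mathbb E\bigl[n-|x'|+|A'|\bigr]\le(\lambda+2\pi^2d)|P|+9\Theta.$$

PROOF: For $i\in P$, $j\in Z_i$ and $h\ne i$, put $p_{ihj}=x_{ij}x_{hj}/4$. Set all other $p_{ihj}$ to zero. Let
$$W_h=\sum_{i,j}a_{hj}p_{ihj},\qquad\Theta=\sum_h\min(1,W_h/M_h).$$
Each $i\in P$ takes the masses $p_{ihj}$ from the other machines and discards $\lambda\hat x_i$, which offsets the load taken. The result $x^0$ satisfies
$$x_h^0\ge\tfrac58x_h,\qquad a_hx_h^0\le b_h-W_h,\qquad M(x_h^0)\le2M_h.$$
Now (a) follows from (2).

For (b), each $i\in A$ proposes to return what it took. It also proposes to distribute what remains of each job $j\in R_i$ over the machines $h\ne i$, in proportion to $x_{hj}$. The mass of $j$ that it would send to $h$ is at most
$$s_{ihj}=\mathbf 1[i\in A]\,p_{ihj}+\mathbf 1[j\in R_i]\,\frac{x_{ij}x_{hj}}{1-x_{ij}},$$
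where the last term is zero if $x_{ij}=1$. We have $\mathbb Es_{ihj}\le(\pi+1/8)p_{ihj}\le p_{ihj}/4$.

Let $Y_{ih}=\sum_ja_{hj}s_{ihj}$ and $C_h=\max(W_h,M_h/8)$. For fixed $h$, the $Y_{ih}$ are independent and their means sum to at most $W_h/4$. Machine $h$ *refuses* $i$ if
$$\sum_{i':\,Y_{i'h}\le Y_{ih}}Y_{i'h}>C_h.$$
Let $A'$ be the set of machines refused by some $h$.

Given $Y_{ih}=y\le C_h/2$, the sum of the other terms has mean at most $C_h/4$ and variance at most $yC_h/4$. By Chebyshev's inequality, $h$ refuses $i$ with probability at most $4y/C_h$. This bound is trivial for $y>C_h/2$. Hence
$$\mathbb E|A'|\le\sum_hW_h/C_h\le8\Theta.$$

Carry out the proposals of $A\setminus A'$. Considering the largest $Y_{ih}$ among them shows that they send load at most $C_h$ to each $h$. We make three kinds of discard.

(i) Discard everything sent to a machine of $A$. Each $i\in A$ sends mass at most $2d$, and $s_{ihj}$ is independent of whether $h\in A$. The expected mass discarded is at most $2\pi^2d|P|$.

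(ii) Discard everything sent to $h$ that is larger than $M_h$. Such jobs have mass less than 1 in $x_h$, and $\sum_ip_{ihj}\le x_{hj}$. The expected mass discarded at $h$ is thus at most $\min(1,W_h/M_h)/4$.

(iii) If $W_h\ge M_h/8$, machine $h$ has room for what it accepts. Otherwise it accepts load $e_hM_h$ with $e_h\le1/8$, and it discards $e_h\hat x_h$. Here $\mathbb Ee_h\le W_h/(4M_h)$.

The result $x'$ is feasible. It satisfies (5), since a machine $h\notin A$ keeps at least $x_h/2$ and acquires no job larger than $M_h$. The rows of $A\setminus A'$ are as required. Adding the estimates proves (b). □

## 4 A Configuration Relaxation Heuristic

A *configuration* of a machine is a set of jobs that fits on it. The *configuration relaxation* maximizes $|x|$ over fractional assignments in which each $x_i$ is the mean incidence vector of a random configuration. Fleischer et al. [8] show, using the knapsack approximation scheme, that it can be solved within a factor $1-\delta$ in time polynomial in the input size and $1/\delta$. The solution lists the distributions explicitly.

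The following lemma is where we need these distributions. We omit the machine index, write $a(S)$ for the size of a set $S$, and write $x(S)$ for its mass. Let $x^S$ be $x$ with its entries in $Z\setminus S$ set to zero.

**Lemma 5** *Let $d\ge1$, $0<\tau\le1/4$, $\varphi=\tau/(10^4d)$ and $\lambda\le\varphi$. Let $x\ne0$ be the mean of a random configuration $S$, with*
$$|x|\le d,\qquad b-ax+\Delta\le\lambda M,\qquad V\le\lambda M.$$
*Let $\zeta$ be least such that $\Pr[a(S\cap Z)\le\zeta]\ge\varphi$, and call $S$ lean if $a(S\cap Z)\le\zeta$. Then one of the following holds:*

*(a) $\ell(x^S)\le1-\tau/8$ for every lean $S$.*

*(b) There is a vector $t$ with $t_j=\alpha_j(1-x_j)$, $0\le\alpha_j\le\min(1,x_j/\varphi)$, $|t|\le1$ and $at\ge M/16$, such that $\ell(x^S+t)\le1+2\tau$ for every lean $S$.*

PROOF: Call the jobs outside $Z$ *large*. Since $b\le(d+\lambda)M\le 2dM$, a configuration has at most $8d$ large jobs. Call job $j$ *held* if $x_j>1/2$, and call $1-x_j$ its *deficit*.

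*Choice of $t$.* Scan the large jobs by increasing size. Stop as soon as the scanned unheld jobs have total mass $\varphi'\ge\varphi$, or the scanned held jobs have total deficit at least $1/4$. In the first case, set $\alpha_j=x_j/\varphi'$ on the scanned unheld jobs. In the second, set $\alpha_j=1$ on the scanned held jobs. Set all other $\alpha_j$ to zero.

In both cases $1/4\le|t|\le1$, so $at\ge M/16$. Also, $t$ fits in one slot of size $a^*$, the size of the job at which we stopped. If the scan never stops, put $a^*=\infty$.

Let $\rho=\lambda/\tau$. If $a^*\le(1-\rho)M$, then Lemma 2(c) provides this slot and (b) holds. So assume $a^*>(1-\rho)M$. Let $Q$ and $O$ be the held and unheld jobs scanned strictly before the stopping job, and let $U$ be the remaining large jobs. Then $x(O)<\varphi$, and $Q$ has deficit less than $1/4$.

*The number of large jobs is almost constant.* Since $\Delta\le\lambda M$, some $s\in[M/8,M/4]$ has $f(s)(1-f(s))\le8\lambda$. So $N(s)$ is within $16\lambda$ of an integer. The jobs with $s<a_j\le M/4$ have $\sum x_j(1-x_j)\le8V/M\le8\lambda$, so their mass is also within $16\lambda$ of an integer. It follows that
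$$|x(Q\cup U)-K|\le33\varphi$$
for some integer $K$. In particular, $K\ge|Q|$ and $x(U)\le K-|Q|+1/4+33\varphi$.

Put $\sigma=\sum_{j\in Z}a_jx_j$. Using $b\le ax-\Delta+\lambda M$, and applying (1) to the jobs of $O\cup U$, we get
$$b\le\sigma+a(Q)+M\bigl(K-|Q|+1/4+35\varphi\bigr). \tag{8}$$

Let $\nu=|S\cap(Q\cup U)|$ and $X=(\sigma-a(S\cap Z))^+/M$. Since $\mathbb E(x_j-\mathbf 1[j\in S])^+=x_j(1-x_j)$, we have $\mathbb EX\le\lambda$. No job of $Q$ is larger than a job of $U$. So if $\nu>K$, these $\nu$ jobs have total size at least $a(Q)+(\nu-|Q|)(1-\rho)M$. Comparing with (8) gives
$$\nu-K\le X+1/4+35\varphi+8d\rho\le X+1/2.$$
As $\nu-K$ is an integer, $(\nu-K)^+\le2X$. Therefore $\mathbb E|\nu-K|\le4\lambda+33\varphi\le37\varphi$.

*Conditioning.* With probability at least $1-39\varphi$,
$$\nu=K,\qquad S\cap O=\emptyset,\qquad a(S\cap Z)\ge\zeta.$$
Let $u$ be the mean incidence vector of $S\setminus Z$, conditional on this event. Then $u$ is supported on $Q\cup U$, $|u|=K$, and $au\le b-\zeta$. Moreover,
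$$\sum_{j\notin Z}|u_j-x_j|\le2\cdot39\varphi\cdot8d\le\tau/8.$$
The deficit of $Q$ in $u$ is thus at most $1/2$. For $s<a^*$, the number $N_u(s)$ is an integer plus part of this deficit, so $f_u(s)\le1/2$.

Given a lean configuration, give each of its jobs in $Z$ a slot of its own. Delete the excess of $x$ over $u$ on the large jobs, which has mass at most $\tau/8$. Then apply Lemma 2 to $u$ with capacity $b-\zeta$.

If $\Delta_u\ge\tau H_u/2$, Lemma 2(b) with $g=\tau/4$ proves (a).

Otherwise $H_u>0$, so $a^*<\infty$ and $u(U)>1/2$. But $u(U)$ is an integer plus the deficit of $Q$, so $u(U)\ge1$. Thus $N_u\ge1$ below $a^*$, and $M_u\ge a^*+H_u/2$. Lemma 2(c) leaves unused capacity at least $M_u-\Delta_u/\tau\ge a^*$. This holds $t$, which proves (b). □

These lemmas give the following heuristic, which we call CR–Heuristic. For each fractional assignment constructed, it records the schedule given by Lemma 1.

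**CR–Heuristic.**
Input: sizes and capacities.
Output: a schedule.

Step 0) Record a schedule of shortfall at most $m-1$, using Lemma 2(a).

Step 1) Solve the configuration relaxation with $\delta=1/n$, obtaining $x$ of mass $z\ge\mathrm{OPT}-1$. Complete $x$ with machine 0. Set
$$d=\max(1,2z/m),\qquad\tau=c_0/64,\qquad\varphi=\tau/(10^4d),$$
$$\pi=1/\lceil32/\varphi\rceil,\qquad\lambda=\pi\tau/10^4,\qquad\lambda'=c_0\lambda/4.$$

Step 2) Put each original machine with $|x_i|\le d$ in the first class for which it qualifies:

1. $b_i-a_ix_i+\Delta_i\ge\lambda'M_i$;
2. $V_i>\lambda M_i$;
3. the proof of Lemma 5 gives conclusion (a);
4. the proof of Lemma 5 gives conclusion (b).

Step 3) Let $P$ be a largest class. Construct the fractional assignments described for that class in the proof below, and return the largest schedule recorded.

**Theorem 1** *There is an absolute constant $c>0$ such that CR–Heuristic runs in randomized polynomial time, always has shortfall at most $m-1$, and has expected shortfall at most*
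$$m-\frac{c\,m^2}{\mathrm{OPT}+m}.$$

PROOF: All the constructions take polynomial time. At least $m/2$ machines are classified, so $|P|\ge m/8$. We show that in each class the expected gain is at least an absolute constant times $|P|/d$.

*Class 1.* By Lemma 2(b), $x$ itself has gain at least $\lambda'|P|/4$.

*Class 2.* Set $\alpha_{ij}=(\lambda M_i/V_i)x_{ij}$ on $Z_i$ and zero elsewhere, so that $a_it_i=\lambda M_i$. By Lemma 2(c), deleting mass $1+2\lambda'$ from $x_i$ leaves capacity $M_i/2$ unused. By Lemma 2(d), this is enough for $t_i$. Apply Lemma 3 with $B=2$, $x'=x$, $\Lambda_i=M_i$ and $v=\lambda$. The expected gain is at least
$$(c_0\lambda-2\lambda')|P|/2=c_0\lambda|P|/4.$$

*Classes 3 and 4.* Put each $i\in P$ in $A$ with probability $\pi$. For $i\in A$, draw a configuration $S_i$ conditioned to be lean, and let $R_i=Z_i\setminus S_i$. Then
$$\Pr[j\in R_i]\le\pi(1-x_{ij})/\varphi\le(1-x_{ij})/32,$$
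so Lemma 4 applies. If $\Theta\ge\pi\tau|P|/500$, its part (a) gives gain at least $\pi\tau|P|/10^4$. Otherwise, since $2\pi d\le\tau/10^5$, its part (b) gives
$$\mathbb E\bigl[n-|x'|+|A'|\bigr]\le\pi\tau|P|/16,$$
with $x'_i\le x_i^{S_i}$ for $i\in A\setminus A'$.

In class 3, the expected gain of $x'$ is then at least $\pi\tau|P|/8-\pi\tau|P|/16$.

In class 4, $\ell_i(x'_i+t_i)$ is at most $1+2\tau$ on $A\setminus A'$ and at most 2 on $A'$. Hence $\Phi\le3\pi\tau|P|$. Lemma 3, with this set $A$, $\Lambda_i=M_i$ and $v=1/16$, gives expected gain at least $\pi\tau|P|$.

Lemmas 1 and 2(a) show that $z\le\mathrm{OPT}+m$, so $d\le2(\mathrm{OPT}+m)/m$. In every class, then, the expected gain is at least $G=c'm^2/(\mathrm{OPT}+m)$ for an absolute constant $c'>0$. By (3) and Step 0, the expected shortfall is at most
$$\min(m-1,\ m+2-G)\le m-G/3.\qquad\square$$

## 5 A Bound for Any Number of Jobs

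Theorem 1 adds nothing to $m-1$ when OPT is large compared with $m^2$. In that range we can branch on a few machines and use Lemma 3 with LGAP alone.

Fix $r\le m$. By trying all possibilities, we may assume that we know OPT. We may also assume that we know, for each of the machines $1,\dots,r$, a largest job on it in some fixed optimal schedule, or that it is empty. Add machine 0 with capacity $n-\mathrm{OPT}$. On each of the $r$ machines, fix the guessed job and forbid all larger jobs; forbid all jobs if the machine is empty. The resulting LGAP has an integer solution. For $1\le i\le r$, the number $M_i$ is the same in all solutions of this LGAP.

We define a branching tree for each of these machines. A node consists of some equations and a set $T\subseteq[0,M)$, such that the equations force $N(s)$ to be integer for $s\notin T$. The root has no equations and $T=[0,M)$. Let $\Gamma$ be the measure of $T$. The node is a leaf if $\Gamma=0$. Otherwise choose $s_1<s_2$ that cut $T$ into three parts of equal measure. Call a job *free* if it has not yet been branched on. There are two cases:

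(i) Some free job $j$ has size in $[s_1,s_2]$. Branch on $x_j\in\{0,1\}$, leaving $T$ unchanged. Note that
$$\Gamma/3\le a_j\le M-\Gamma/3. \tag{9}$$

(ii) No free job has such a size. Branch on $N(s_1)\in\{0,\dots,n\}$. Remove from $T$ every $s$ for which the free jobs larger than $s$ are exactly those larger than $s_1$. This removes measure at least $\Gamma/3$.

Each step of type (ii) removes at least one of the at most $n$ intervals into which the sizes divide $[0,M)$. So the depth is at most $2n$. We extend shallow leaves by chains of copies to make it exactly $2n$. Two nodes are *incomparable* if they are distinct and neither is an ancestor of the other.

**Lemma 6** *Fix $0\le h\le r$ and $q\ge2$. Given LGAP with any added equations, we can either certify that it has no integer solution or list $q$ solutions, not necessarily distinct, with the following property. For each machine $1\le i\le h$, either every listed solution satisfies a leaf of its tree, or the listed solutions satisfy $q$ pairwise incomparable nodes. This requires $O(n^{2h})$ linear programs, with a constant depending on $h$ and $q$.*

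PROOF: For $h=0$, solve LGAP and repeat the solution.

For $h>0$, put $q'=hq^2$ and process the tree of machine $h$ level by level, starting with the root as the only survivor. For each child of a survivor, add its equations and call the procedure for $(h-1,q')$. The child survives if a list is returned. The nodes satisfied by an integer solution all survive, so an empty level certifies that there is none. If a leaf survives, return $q$ members of its list.

If some earlier level has at least $2^hq$ survivors, stop there. Choose $q$ of them whose lists satisfy the leaf alternative on the same machines. Pick one solution from each of these lists uniformly and independently.

Two sets of $q'$ pairwise incomparable nodes have at most $2q'$ comparable pairs between them. This is because each node equals or descends from at most one node of the other set. So the picked solutions fail the required property with probability at most $h\binom q2\cdot2/q'<1$. We find a successful choice by enumeration.

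Each of the $2n$ levels makes at most $2^hq(n+1)$ recursive calls, which gives the stated count. □

**Theorem 2** *There is an absolute constant $C$ such that, for every fixed integer $k\ge1$, a randomized polynomial time heuristic has expected shortfall at most $m-k$ on all instances with $m\ge Ck$.*

PROOF: Apply Lemma 6 with $h=r$ and $q=2$ to get $x^1$ and $x^2$. Let $x=\mu x^1+(1-\mu)x^2$. For each of the $r$ machines, consider the last common ancestor of its two nodes. The solution $x$ satisfies this node, so $H\le\Gamma$. Either the node is a leaf, or its branching quantity has different integer values in $x^1$ and $x^2$.

In the latter case, if $\mu$ is uniform on $[0,1]$, the fractional part of that quantity in $x$ is uniform. So for some $\mu$, at least $r/2$ machines are at a leaf or have this fractional part in $[1/4,3/4]$. We can find such a $\mu$ by testing the $O(rn)$ values at which one of these fractional parts equals $1/4$ or $3/4$.

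Consider one of these machines, and let $\eta=c_0/48$. If $\Delta\ge\eta\Gamma$, its loss is at most $1-\eta/2$ by Lemma 2(b). This covers the leaves. It also covers nodes of type (ii), where $\Delta\ge(\Gamma/3)(3/16)$.

Let $P$ consist of the remaining machines. Each has $\Delta<\eta\Gamma$ and a job $j$ satisfying (9) with $1/4\le x_j\le3/4$. Put $\alpha_j=1/2$, set its other $\alpha$-values to zero, and let $\Lambda=a_j$. Then (4) holds with $B=2$ and $v=1/8$. By (9) and Lemma 2(c) with $\tau=3\eta$, there is room for a slot of size $a_j$, so $\ell(x+t)\le1+3\eta$.

Removing mass $\beta\le1$ of job $j$ frees capacity $\beta a_j$ and leaves $H\le\Gamma+a_j\le4a_j$. By Lemma 2(b), the loss is then at most $1-\beta/8$. This verifies (6) for $x'=x$. Lemma 3 gives expected gain at least
$$(c_0/8-3\eta)|P|/2=c_0|P|/32.$$

One of the two groups contains at least $r/4$ machines, so the expected gain is at least $\eta r/8$. Take $r=\lceil8(k+1)/\eta\rceil$ and apply (3) with $z=\mathrm{OPT}$. □

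## 6 Limits on Improving the Bound

The saving in Theorem 1 is a shrinking fraction of $m$ as the number of jobs per machine grows. We now show that some such decay is necessary.

We use a result of Dinur, Guruswami, Khot and Regev [5]. For every $\delta>0$, it is NP-hard to distinguish hypergraphs on $m$ vertices that have a vertex cover of size at most $\delta m$ from those whose independent sets all have size at most $\delta m$. This is Lemmas 4.2 and 4.3 of their arXiv version, taken with large edge size and with weights removed by duplicating vertices. Our use of large jobs to block machines is a familiar device in allocation problems [2, 13].

**Theorem 3** *Let $0<\varepsilon<1$. Unless P = NP, no polynomial time heuristic has shortfall at most $(1-\varepsilon)m$ on all instances in which every job can be scheduled. Unless RP = NP, the same holds for the expected shortfall of a randomized heuristic.*

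PROOF: Take $\delta=\varepsilon/4$ and a hypergraph with edge set $E$. Create a machine of capacity $b=m|E|$ for each vertex. For each edge, create $m$ jobs that have size 1 on the vertices of that edge and size $b+1$ elsewhere. Add $m-\lfloor\delta m\rfloor$ large jobs of size $b$ on every machine.

If there is a vertex cover of size at most $\delta m$, its machines can take all the edge jobs, and the other machines can take all the large jobs.

Suppose instead that every independent set has size at most $\delta m$, and consider any schedule. If the machines with large jobs contain an edge, then the $m$ jobs of that edge are unscheduled. Otherwise at most $\delta m$ large jobs are scheduled. In either case at least $(1-\varepsilon/2)m$ jobs are unscheduled.

A heuristic with the stated guarantee therefore distinguishes the two cases. By Markov's inequality, a randomized one does so with one-sided error and constant success probability. □

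The constants in our heuristics have not been optimized, and we make no claim about their computational performance. The exact rate at which the possible saving decays remains open. In particular, we do not know whether shortfall $m-m^\gamma$, for some constant $\gamma>0$, can be achieved in polynomial time for all $n$ and all large $m$.
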